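\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ph}{\varphi}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lmin}{\lambda_{\textup{min}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A short proof of a stability criterion for neutral-type delay systems: Taylor approximation of one eigenfunction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the stability criterion of Portilla, Bajodek and Mondi\'e for linear neutral-type systems with one delay whose neutral coefficient has spectral norm less than one. By this criterion, exponential stability is equivalent to the Lyapunov condition together with the positive semi-definiteness of one matrix of explicit size, built from the delay Lyapunov matrix. The proof evaluates the quadratic form of this matrix on a Taylor polynomial of an unstable eigenfunction. It needs neither orthogonal polynomials nor an instability theorem on a special set of functions. The criterion is obtained with its original order, and also with an order that is never larger and does not involve the second derivative of the delay Lyapunov matrix. A scalar example compares the two orders.
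\end{abstract}

\end{frontmatter}

\section{Introduction}
Lyapunov-Krasovskii functionals with prescribed derivative express the stability of a linear delay system through its delay Lyapunov matrix. Their construction for neutral-type systems is found in Kharitonov's book \cite{kharitonov}. Alexandrova and Zhabko \cite{az}, extending the retarded case \cite{mz}, showed that the sign of such a functional only has to be checked on a special set of bounded functions.

Approximating the functions of such a set leads to finite tests. Gomez, Egorov and Mondi\'e \cite{gem} obtained one for neutral-type systems by means of the fundamental matrix. For retarded systems, smaller tests came from piecewise linear functions \cite{alexandrova} and from Legendre polynomials \cite{bgs}. Portilla, Bajodek and Mondi\'e \cite{pbm} treated neutral-type systems with one delay and a neutral coefficient $D$ with $\|D\|<1$. They introduced the matrix $\mathbf{P}_N$ of the functional on polynomials of degree less than $N$. Their main result \cite[Corollary~1]{pbm} is that exponential stability is equivalent to the Lyapunov condition and $\mathbf{P}_{N^\star}\geq0$, for an explicit order $N^\star$.

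The sufficiency proof in \cite{pbm} imports the instability lemma of \cite{az}. It then rewrites orthogonal projections in the monomial basis, adapts a decay theorem for Chebyshev coefficients, sums their tail, and expands the error of the functional term by term. More recently, Aleksandrova \cite{aleksandrova25,aleksandrova26} worked with complex exponential arguments, for which the instability bound is immediate \cite[Corollary~7 and Remark~8]{aleksandrova26}. The criteria of \cite{aleksandrova26} concern retarded systems and a different test, carried out on a grid in the complex plane.

Here, we give a short proof of the criterion of \cite{pbm}. We keep the outline of the above works, in which a function that makes the functional negative is approximated, and we take this function to be a complex eigenfunction, as in \cite{aleksandrova26}. Two observations do the rest. First, $\mathbf{P}_N$ does not depend on any approximation scheme, so one polynomial on which its form is negative is enough. The Taylor polynomial at the midpoint of the delay interval serves, and its remainder bound is already four times smaller than the Chebyshev bound in \cite[Lemma~2]{pbm}. Second, once the kernel of the functional is symmetrized, the error is a single difference of squares, and the dynamic property of the Lyapunov matrix bounds the kernel directly. From the theory of delay systems we use only the three textbook facts in Theorem~\ref{th:classical}, none of which concerns finite tests.

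Section~\ref{sec:prelim} sets up the functional and the matrix $\mathbf{P}_N$. Section~\ref{sec:main} proves necessity, sufficiency and the criterion. A scalar equation is worked out in Section~\ref{sec:example}.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean or the spectral norm, and $z^*$ is the conjugate transpose of $z$. For vector functions on $[-h,0]$,
\[
\|\ph\|_h=\sup_{\theta\in[-h,0]}\|\ph(\theta)\|,\qquad
\langle\ph,\psi\rangle=\int_{-h}^0\ph^*(\theta)\psi(\theta)\,\dd\theta .
\]
$PC^1$ is the space of piecewise continuously differentiable functions from $[-h,0]$ to $\R^n$. For a real symmetric matrix $M$, we write $\lmin(M)$ for its least eigenvalue and $M\geq0$ for positive semi-definiteness; in that case $z^*Mz\geq0$ for complex $z$ as well. The Lambert function $\mathcal{W}$ is the inverse of $y\mapsto ye^y$ on $[0,\infty)$. Orders $N$ are positive integers. Numbered references to \cite{pbm} follow the arXiv version.

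\section{Preliminaries}\label{sec:prelim}

\subsection{The neutral-type system and its functional}
Let $h>0$ and $A_0,A_1,D\in\R^{n\times n}$. We study the system
\begin{equation}\label{eq:sys}
\frac{\dd}{\dd t}\bigl[x(t)-Dx(t-h)\bigr]=A_0x(t)+A_1x(t-h)
\end{equation}
under the hypothesis of \cite{pbm}, which is in force throughout.

\begin{assumption}\label{as:D}
$\|D\|<1$.
\end{assumption}

The state is $x_t(\theta)=x(t+\theta)$, $\theta\in[-h,0]$. Exponential stability means that, for some $\gamma,\sigma>0$, every solution with $x_0\in PC^1$ obeys $\|x(t)\|\leq\gamma e^{-\sigma t}\|x_0\|_h$ for $t\geq0$. The spectrum is
\[
\Lambda=\bigl\{s\in\CC:\ \det\bigl(sI_n-se^{-sh}D-A_0-e^{-sh}A_1\bigr)=0\bigr\}.
\]
The \emph{Lyapunov condition} asks for an $\varepsilon>0$ such that $|s_1+s_2|>\varepsilon$ for all $s_1,s_2\in\Lambda$. We fix a real symmetric positive definite matrix $W$.

\begin{definition}[\cite{kharitonov}]\label{def:U}
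A delay Lyapunov matrix is a continuous function $U:[-h,h]\to\R^{n\times n}$ with the dynamic property
\begin{equation}\label{eq:dyn}
U'(\theta)-U(\theta)A_0=U(\theta-h)A_1+U'(\theta-h)D,\qquad\theta\in(0,h),
\end{equation}
the symmetry property $U(-\theta)=U^\top(\theta)$, and the algebraic property $P-D^\top PD=-W$, where $P=U'(+0)-U'(-0)$.
\end{definition}

Such a function is smooth on each of the closed intervals $[-h,0]$ and $[0,h]$. Indeed, by \eqref{eq:dyn} and its transpose, $Y(\theta)=U(\theta)$ and $Z(\theta)=U(\theta-h)$ satisfy
\[
Y'-Z'D=YA_0+ZA_1,\qquad Z'-D^\top Y'=-A_0^\top Z-A_1^\top Y
\]
on $(0,h)$, and this constant-coefficient system can be solved for $(Y',Z')$ because $\|D\|<1$.

For $0<|\theta|<h$, define the bounded kernels
\begin{align*}
F(\theta)&=A_1^\top U(\theta)-D^\top U'(\theta),\\
K(\theta)&=A_1^\top U(\theta)A_1+2A_1^\top U'(\theta)D-D^\top U''(\theta)D.
\end{align*}
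The functional of \cite[Chapter~6]{kharitonov}, reproduced in \cite[Eq.~(6)]{pbm}, is
\[
v_0(\ph)=V\bigl(\ph(0)-D\ph(-h),\,\ph\bigr),
\]
where
\begin{multline}\label{eq:Vreal}
V(z,\ph)=z^\top U(0)z+2\int_{-h}^0\ph^\top(\theta)F(h+\theta)z\,\dd\theta\\
+\int_{-h}^0\!\int_{-h}^0\ph^\top(\theta)K(\theta-\tau)\ph(\tau)\,\dd\tau\,\dd\theta
-\int_{-h}^0\ph^\top(\theta)D^\top PD\ph(\theta)\,\dd\theta .
\end{multline}
The following classical facts are taken from \cite[Chapter~6]{kharitonov}; for (i), see also \cite{hale}.

\begin{theorem}\label{th:classical}
Let Assumption~\ref{as:D} hold.
\begin{enumerate}
\item[(i)] System \eqref{eq:sys} is exponentially stable if and only if $\sup_{s\in\Lambda}\Re(s)<0$.
\item[(ii)] Under the Lyapunov condition, $U$ exists and is unique.
\item[(iii)] In that case, every solution with $x_0\in PC^1$ satisfies
\begin{equation}\label{eq:der}
v_0(x_t)-v_0(x_0)=-\int_0^t x^*(\tau)Wx(\tau)\,\dd\tau,\qquad t\geq0.
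\end{equation}
\end{enumerate}
\end{theorem}

We now symmetrize \eqref{eq:Vreal}. The symmetry property gives $U'(-\theta)^\top=-U'(\theta)$, $U''(-\theta)^\top=U''(\theta)$ and $P=P^\top$. The double integral is therefore unchanged when $K$ is replaced by
\begin{equation}\label{eq:R}
R(\theta)=\tfrac12\bigl(K(\theta)+K^\top(-\theta)\bigr)=F(\theta)A_1+F'(\theta)D .
\end{equation}
Since $R(-\theta)=R^\top(\theta)$, the operator
\[
(T\ph)(\theta)=\int_{-h}^0R(\theta-\tau)\ph(\tau)\,\dd\tau-D^\top PD\ph(\theta)
\]
is symmetric for $\langle\cdot,\cdot\rangle$, and
\begin{equation}\label{eq:V}
V(z,\ph)=z^*U(0)z+2\Re\langle\ph,F(h+\cdot)z\rangle+\langle\ph,T\ph\rangle .
\end{equation}
We use \eqref{eq:V} for complex arguments too. Its value is then the sum of its values at the real part and at the imaginary part of $(z,\ph)$. Hence \eqref{eq:der} also holds for complex solutions.

Under the Lyapunov condition, we use the constants of \cite{pbm}:
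\begin{gather*}
r=\frac{\|A_0\|+\|A_1\|}{1-\|D\|},\qquad a_0=\frac{\lmin(W)}{4r},\\
M_1=\sup_{0<\theta<h}\|F(\theta)\|,\qquad
M_2=\sup_{0<\theta<h}\|K(\theta)\|,\qquad
M_3=\|D^\top PD\|.
\end{gather*}
Here $r>0$, as otherwise $0\in\Lambda$. We also write $\rho=hr/2$.

\begin{lemma}\label{lem:kernel}
Under Assumption~\ref{as:D} and the Lyapunov condition, $\|R(\theta)\|\leq rM_1$ for $0<|\theta|<h$. Consequently, $\|T\ph\|_h\leq(hrM_1+M_3)\|\ph\|_h$.
\end{lemma}
\begin{proof}
Applying $A_1^\top-D^\top\frac{\dd}{\dd\theta}$ to \eqref{eq:dyn} gives $F'(\theta)-F(\theta)A_0=R(\theta-h)$. Substituting for $F'$ in \eqref{eq:R}, we get
\[
R(\theta)=F(\theta)(A_1+A_0D)+R(\theta-h)D,\qquad\theta\in(0,h).
\]
The function $\|R(\theta)\|$ is even and bounded, so its supremum $m$ satisfies $m\leq M_1(\|A_0\|+\|A_1\|)+m\|D\|$. Thus $m\leq rM_1$.
\end{proof}

\subsection{Polynomial arguments}
A vector polynomial of degree less than $N$ has the form $p=\Theta_N^\top\Phi$, where $\Theta_N^\top(\theta)=[\,I_n\ \ \theta I_n\ \cdots\ \theta^{N-1}I_n\,]$ and $\Phi\in\CC^{nN}$. The test matrix of \cite{pbm} is the real symmetric matrix $\mathbf{P}_N$ of the form $V$ on such arguments:
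\begin{equation}\label{eq:PN}
V(z,\Theta_N^\top\Phi)=
\begin{bmatrix}z\\ \Phi\end{bmatrix}^{*}\mathbf{P}_N\begin{bmatrix}z\\ \Phi\end{bmatrix},
\qquad z\in\CC^n,\ \Phi\in\CC^{nN}.
\end{equation}
Explicitly, with $T$ acting column by column,
\[
\mathbf{P}_N=\begin{bmatrix}
U(0)&\int_{-h}^0F^\top(h+\theta)\Theta_N^\top(\theta)\,\dd\theta\\[4pt]
\int_{-h}^0\Theta_N(\theta)F(h+\theta)\,\dd\theta&\int_{-h}^0\Theta_N(\theta)(T\Theta_N^\top)(\theta)\,\dd\theta
\end{bmatrix}.
\]

\begin{remark}
In the notation of \cite[Eqs.~(16)--(17)]{pbm}, the upper right block is $J_{1N}-J_{2N}$, and the lower right block is the symmetric part of $J_{3N}+2J_{4N}-J_{5N}-J_{6N}$. The display after Eq.~(18) there prints $J_{1N}+J_{2N}$. We follow the sign in Eq.~(16), which is the one given by the functional.
\end{remark}

We need only one approximation result. If $\ph:[-h,0]\to\CC^n$ is smooth and $p$ is its Taylor polynomial of degree $N-1$ at $-h/2$, then the integral form of the remainder gives
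\begin{equation}\label{eq:taylor}
\|p-\ph\|_h\leq\frac{(h/2)^N}{N!}\,\|\ph^{(N)}\|_h .
\end{equation}

\section{Main results}\label{sec:main}
We prove necessity at every order, then sufficiency, and finally deduce the criterion at the order $N^\star$.

\subsection{Necessary conditions: arbitrary polynomials}
The argument for necessity is the usual one. To make $z$ independent of the polynomial, we use a continuous version of the jump at $\theta=0$ employed in \cite{bgs}.

\begin{theorem}\label{th:nec}
Under Assumption~\ref{as:D}, exponential stability of \eqref{eq:sys} implies the Lyapunov condition and $\mathbf{P}_N\geq0$ for every $N$.
\end{theorem}
\begin{proof}
The Lyapunov condition follows from Theorem~\ref{th:classical}(i). Letting $t\to\infty$ in \eqref{eq:der} shows that $v_0\geq0$ on $PC^1$. Given $z\in\R^n$ and a real vector polynomial $p$, put
\[
\ph_k(\theta)=p(\theta)+(1+\theta/h)^k\bigl(z-p(0)+Dp(-h)\bigr),\qquad k\geq1.
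\]
Then $\ph_k(0)-D\ph_k(-h)=z$, so $V(z,\ph_k)=v_0(\ph_k)\geq0$. As $k\to\infty$, dominated convergence gives $V(z,p)\geq0$. By \eqref{eq:PN}, $\mathbf{P}_N\geq0$.
\end{proof}

\subsection{Sufficient conditions: Taylor polynomial of an eigenfunction}
Set
\[
\kappa=h\bigl((2+2\|D\|+3hr)M_1+3M_3\bigr),\qquad
\eta_N=\kappa\,\frac{\rho^N}{N!},
\]
and let $E=(1-\|D\|)^{-2}\operatorname{diag}(I_n,0)$, of the same size as $\mathbf{P}_N$.

\begin{theorem}\label{th:suff}
Let Assumption~\ref{as:D} and the Lyapunov condition hold, and let $N\geq1$. Each of the following implies that \eqref{eq:sys} is exponentially stable:
\begin{enumerate}
\item[(a)] $\mathbf{P}_N\geq0$ and $\eta_N<2a_0$;
\item[(b)] $\mathbf{P}_N-\eta_NE\geq0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that \eqref{eq:sys} is not exponentially stable. The Lyapunov condition, applied to $s$ and $\bar s$, gives $|\Re(s)|>\varepsilon/2$ on $\Lambda$. By Theorem~\ref{th:classical}(i), there is then a solution $x(t)=e^{st}q$ with $\Re(s)>0$ and $\|q\|=1$. Put
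\[
\ph(\theta)=e^{s\theta}q,\qquad z=q-e^{-sh}Dq .
\]
We have $\|\ph\|_h=1$ and $1-\|D\|\leq\|z\|\leq1+\|D\|$. Equation \eqref{eq:sys} reads $sz=(A_0+e^{-sh}A_1)q$, whence $|s|\leq r$. Since $v_0(x_t)=e^{2\Re(s)t}V(z,\ph)$, differentiating \eqref{eq:der} at $t=0$ yields
\begin{equation}\label{eq:neg}
V(z,\ph)=-\frac{q^*Wq}{2\Re(s)}\leq-2a_0 .
\end{equation}

Let $p$ be the Taylor polynomial in \eqref{eq:taylor} if $\rho^N/N!\leq1$, and let $p=0$ otherwise. As $\|\ph^{(N)}\|_h\leq r^N$, in both cases $\|p-\ph\|_h\leq\min\{1,\rho^N/N!\}$, and so $\|p+\ph\|_h\leq3$. By \eqref{eq:V}, the symmetry of $T$ and Lemma~\ref{lem:kernel},
\begin{align*}
V(z,p)-V(z,\ph)&=\Re\bigl\langle p-\ph,\ 2F(h+\cdot)z+T(p+\ph)\bigr\rangle\\
&\leq h\,\frac{\rho^N}{N!}\Bigl(2(1+\|D\|)M_1+3(hrM_1+M_3)\Bigr)=\eta_N .
\end{align*}
With \eqref{eq:neg}, this gives
\begin{equation}\label{eq:key}
V(z,p)\leq\eta_N-2a_0 .
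\end{equation}
On the other hand, by \eqref{eq:PN}, condition (a) gives $V(z,p)\geq0>\eta_N-2a_0$, and condition (b) gives $V(z,p)\geq\eta_N\|z\|^2/(1-\|D\|)^2\geq\eta_N$. Both contradict \eqref{eq:key}.
\end{proof}

It remains to check that the order of \cite{pbm} is covered by (a). That order is defined through
\begin{gather*}
c_1=h\bigl((1+\|D\|)M_1+hM_2+M_3\bigr),\qquad c_2=h(hM_2+M_3),\\
\mu=\max\{\rho,\rho^2\},\qquad \delta_N=(8c_1+16c_2)\frac{\mu^N}{N!},
\end{gather*}
and equals
\begin{equation}\label{eq:Nstar}
N^\star=\bigl\lceil\mu e^{1+y}\bigr\rceil,\qquad
y=\mathcal{W}\Bigl(\frac{\log Q}{e\mu}\Bigr),\qquad
Q=\max\Bigl\{1,\frac{8c_1+16c_2}{a_0}\Bigr\}.
\end{equation}
The maximum with $1$ is absent from \cite[Eq.~(23)]{pbm}. It only extends the formula to the case where the argument of $\mathcal{W}$ would leave $[0,\infty)$.

\begin{corollary}\label{cor:main}
Under Assumption~\ref{as:D}, the following are equivalent:
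\begin{enumerate}
\item[(i)] system \eqref{eq:sys} is exponentially stable;
\item[(ii)] the Lyapunov condition holds and $\mathbf{P}_{N^\star}\geq0$.
\end{enumerate}
Moreover, $\eta_{N^\star}<2a_0$ under the Lyapunov condition, and $N^\star$ may be replaced in (ii) by any $N\geq1$ with $\eta_N<2a_0$.
\end{corollary}
\begin{proof}
By Theorems~\ref{th:nec} and~\ref{th:suff}(a), only $\eta_{N^\star}<2a_0$ needs proof. Since $3hr=6\rho$, we have $\kappa\leq8c_1\max\{1,\rho\}$. Also $\max\{1,\rho\}\rho^N\leq\mu^N$ for $N\geq1$. Hence
\begin{equation}\label{eq:compare}
\eta_N\leq\delta_N,\qquad N\geq1 .
\end{equation}
For $N=N^\star$, the inequalities $N!\geq(N/e)^N$, $N\geq\mu e^{1+y}$ and $y\geq0$ give
\[
\frac{\mu^N}{N!}\leq\Bigl(\frac{e\mu}{N}\Bigr)^N\leq e^{-yN}\leq\exp(-e\mu\,ye^y)=\frac1Q .
\]
Thus $\eta_{N^\star}\leq\delta_{N^\star}\leq a_0$.
\end{proof}

\begin{remark}
The equivalence of (i) and (ii) is \cite[Corollary~1]{pbm}. By \eqref{eq:compare}, Theorem~\ref{th:suff}(b) also yields the sufficient condition $\mathbf{P}_N-\delta_NE\geq0$, $N\geq1$, of \cite[Theorem~3]{pbm}.
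\end{remark}

\begin{remark}
The condition $\eta_N<2a_0$ does not involve $M_2$ or $U''$. If $\kappa=0$, it holds for every $N$. Otherwise, since $(e\rho)^N/N!\leq e^{e\rho}$, it holds as soon as
\[
N>\frac{e\,hr}{2}+\log\frac{\kappa}{2a_0}.
\]
In comparison, \eqref{eq:Nstar} always gives $N^\star\geq e(hr)^2/4$.
\end{remark}

\section{Illustrative example}\label{sec:example}
This section is not needed for the proofs. Take the scalar equation
\begin{equation}\label{eq:ex}
\frac{\dd}{\dd t}\Bigl[x(t)+\tfrac15x(t-h)\Bigr]=-x(t)-x(t-h).
\end{equation}
Its characteristic equation is $1+s=-e^{-sh}(1+s/5)$. A root with $\Re(s)\geq0$ would satisfy $|1+s|\leq|1+s/5|$, which forces $s=0$, and $0$ is not a root. The roots with $\Re(s)\geq-1/h$ form a bounded, hence finite, set. So \eqref{eq:ex} is exponentially stable for every $h>0$.

For $W=48/25$, substitution in Definition~\ref{def:U} shows that $U(\theta)=h/2+2/5-|\theta|$. On $(0,h)$ we find $F(\theta)=\theta-h/2-3/5$, $K(\theta)=h/2-\theta$ and $R(\theta)=U(\theta)$. Therefore
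\[
r=\frac52,\quad a_0=\frac{24}{125},\quad M_1=\frac h2+\frac35,\quad M_2=\frac h2,\quad M_3=\frac2{25}.
\]
Table~\ref{tab:orders} lists the two orders of Corollary~\ref{cor:main}.

\begin{table}[ht]
\centering
\caption{Orders of the stability test for equation \eqref{eq:ex}}\label{tab:orders}
\begin{tabular}{ccccc}
\hline
$h$ & $Q$ & $N^\star$ & $\kappa$ & Least $N$ with $\eta_N<2a_0$\\
\hline
$1$ & $127.5$ & $8$ & $11.13$ & $5$\\
$4$ & $4560$ & $76$ & $337.92$ & $18$\\
$8$ & $33920$ & $283$ & $2298.24$ & $33$\\
\hline
\end{tabular}
\end{table}

The example also shows a second role of Lemma~\ref{lem:kernel}. In \cite{pbm}, the double integral in \eqref{eq:Vreal} is estimated through $M_2$, a supremum over $(0,h)$ only, although $\|K(\theta)\|$ need not be even. For $h=1$ and $\ph\equiv1$, this integral equals $17/30$, which exceeds $h^2M_2=1/2$. Taking the supremum over $0<|\theta|<h$ would repair that estimate, but could increase $N^\star$. Lemma~\ref{lem:kernel} bypasses $M_2$, so Corollary~\ref{cor:main} holds with the constants exactly as defined in \cite{pbm}.

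\section{Conclusions}
For neutral-type systems with one delay and $\|D\|<1$, the criterion of \cite{pbm} follows from the value of the functional on one eigenfunction, Taylor's formula, and a kernel bound read off from the dynamic property. The same argument validates the test at every order with $\eta_N<2a_0$. The least such order never exceeds $N^\star$, and it is computed without the second derivative of the delay Lyapunov matrix.

\end{document}
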